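# C-Learnability in Description Logics beyond the Finite Model Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept learning method for description logics (DLs) has C-learnability if it recovers every concept exactly from some training set. Tran et al. proved this for their method BBCL2-MiMoD in DLs that do not combine inverse roles with number restrictions. Their proof needs finite models and training sets of non-elementary size.

We remove the need for finite models. In every decidable logic of their class, a variant of their method learns all concepts of bounded rank from one target-independent ABox whenever any method can. This is always the case without nominals and the universal role.

We then give a second method for regular ontologies, such as those of $\mathcal{SRIQ}$, presented with deterministic role automata and unary numbers. Given a length bound, it finds a shortest definition of the target from any *exhaustive* training set. It runs in polynomial time when an instance check, which may use auxiliary axioms, counts as one step. Two examples and a linear-size ABox always suffice, whereas BBCL2-MiMoD may need exponentially many examples.

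## 1. Introduction

In concept learning one is given sets $E^+$ and $E^-$ of individuals, the positive and negative examples, and looks for a concept $C$ that tells them apart. Three settings are commonly distinguished [19]:

1. For a knowledge base $KB$, require $KB\models C(a)$ for $a\in E^+$ and $KB\models\neg C(b)$ for $b\in E^-$.
2. Require $KB\models C(a)$ for $a\in E^+$, but only $KB\not\models C(b)$ for $b\in E^-$.
3. Evaluate $C$ in one given interpretation.

Cohen and Hirsh [5] studied learnability in an early DL, and Lehmann and Hitzler [15] developed learners based on refinement operators. Bisimulation-based methods were introduced by Nguyen and Szałas [17] for the third setting, by Ha et al. [12] for the first, and by Tran et al. [19] for the second. Divroodi et al. [7] introduced C-learnability and established it in the third setting, without an ontology.

More recently, Jung et al. [14] studied when a solution exists, and Funk et al. [10] obtained PAC guarantees for expressive DLs in the third setting. Ten Cate et al. [3] showed that finitely many examples do not in general single out an $\mathcal{ALC}$ concept. Exact learning with queries in polynomial time is known for lightweight DLs [9] and, with randomization, for Boolean circuits [2].

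Our starting point is [19, Theorem 4.1]. It assumes a regular RBox and a set of features contained in $\{I,\mathsf{Self}\}$ or in $\{F,N_k,Q_k,\mathsf{Self}\}$. It states that each concept $C$ has a training set on which BBCL2-MiMoD returns a concept equivalent to $C$ w.r.t. the ontology. The proof takes a finite model realizing all satisfiable concepts up to the modal depth of $C$. Such a model has non-elementary size in general, and need not exist when inverse roles meet number restrictions. The ABox also depends on $C$. We improve the theorem as follows, staying in the second setting.

- **Scope (Theorem 4.1).** A variant of BBCL2-MiMoD learns from target-independent ABoxes exactly when satisfiable concepts are jointly satisfiable. Otherwise no method does. The condition holds in the absence of nominals and the universal role, hence in $\mathcal{SRIQ}$.
- **Plain data (Theorem 4.2).** Without role chains and transitivity, the unchanged method handles inverse roles together with bounded number restrictions. The ABox needs only literals and assertions $(\le l\,R)(c)$, where $l$ may exceed the bound.
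- **Cost (Theorem 5.1).** For regular ontologies, a new method needs two examples, a linear-size ABox and polynomial time relative to a reasoner that accepts auxiliary axioms. It returns a shortest definition.

A teacher could simply write the answer into the ABox for a learner to read, a form of collusion familiar from [11]. Our statements exclude this. In the first two results the ABox does not depend on the target. In the third, the method must succeed on *every* exhaustive training set, in time independent of the size of the ABox.

Section 2 fixes notation and Section 3 presents the variant. Sections 4 and 5 contain the results, which are discussed in Section 6.

## 2. Preliminaries

### 2.1. Concepts and Training Sets

We use the languages $\mathcal L_{\Sigma,\Phi}$ of [19], with the standard semantics. They extend $\mathcal{ALC}$ with attribute comparisons, data roles and a set $\Phi$ of features among $I$ (inverse roles), $O$ (nominals), $F,N,Q$ (functionality, unqualified and qualified number restrictions), $U$ (universal role) and $\mathsf{Self}$. In $N_k$ and $Q_k$, numbers are at most $k$. An RBox consists of inclusions $R_1\circ\dots\circ R_j\sqsubseteq r$ and assertions $\mathtt{Ref},\mathtt{Irr},\mathtt{Sym},\mathtt{Tra},\mathtt{Dis}$.

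An *ontology* $\mathcal O$ consists of an RBox and a TBox, and is assumed satisfiable. We write $\sqsubseteq_{\mathcal O}$ and $\equiv_{\mathcal O}$ for subsumption and equivalence over all its models, finite or not. Concepts are learned in a sublanguage $\mathcal L^\dagger=\mathcal L_{\Sigma^\dagger,\Phi^\dagger}$ with finite signature. Fresh individuals are always available.

A *training set* consists of an ABox $\mathcal A$ and examples $E=\langle E^+,E^-\rangle$ such that $KB=\langle\mathcal O,\mathcal A\rangle$ is satisfiable. A *solution* is a concept of $\mathcal L^\dagger$ meeting the requirements of the second setting. We omit the decision attribute of [19]. It only forces positive examples to differ from negative ones, which the ABoxes constructed for our theorems already entail.

**Definition 2.1. (Rank)**
The *parameters* of $\mathcal L^\dagger$ are its numbers and data values. Fix a weight function $w$ from parameters to $\mathbb N$, non-decreasing on numbers, such that the parameters of each weight form a finite, effectively given set. The *rank* of a concept is:

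- $0$ for $\top$, $\bot$, concept names, nominals and $\exists r.\mathsf{Self}$;
- $w(c)$ for an attribute comparison or data role restriction with value $c$;
- the maximum rank of the arguments for $\neg,\sqcap,\sqcup$;
- $\mathrm{rank}(D)+1$ for $\exists R.D$ and $\forall R.D$;
- $\max(w(l),\mathrm{rank}(D)+1)$ for $\ge l\,R.D$ and $\le l\,R.D$, with $D=\top$ in the unqualified case. □

With finitely many parameters we take $w=0$, and rank is then modal depth.

Up to equivalence, $\mathcal L^\dagger$ has finitely many concepts of rank at most $d$. Modulo $\equiv_{\mathcal O}$ they form a Boolean algebra. We call its atoms the *$d$-types* and fix a representative of each.

### 2.2. Regular Ontologies

Read $\mathtt{Sym}(r)$ as $r^-\sqsubseteq r$ and $\mathtt{Tra}(r)$ as $r\circ r\sqsubseteq r$. With each inclusion $R_1\circ\dots\circ R_j\sqsubseteq R$, include its inverse $R_j^-\circ\dots\circ R_1^-\sqsubseteq R^-$. Let $\mathsf L(R)$ be the set of words obtained from $R$ by repeatedly replacing right-hand sides with left-hand sides.

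**Definition 2.2. (Regular Ontology)**
Let $\Phi\subseteq\{I,F,N,Q,\mathsf{Self}\}$, with only Boolean attributes and no data roles. Let each role name be declared, together with its inverse, *simple* or *non-simple*. An ontology is *regular* if:

- every language $\mathsf L(R)$ is regular;
- an inclusion with a simple right-hand side has a single simple role on the left;
- number restrictions, $\mathsf{Self}$, $\mathtt{Irr}$ and $\mathtt{Dis}$ use only simple roles.

The last restriction also applies to ABoxes and to $\mathcal L^\dagger$. □

All $\mathcal{SRIQ}$ ontologies are regular [13]. The *size* of a regular ontology includes its concept and role names and deterministic automata for the languages $\mathsf L(R)$. These automata are fixed when the RBox is, but can be much larger than the RBox. Numbers are written in unary.

## 3. Concept Learning without Finite Models

### 3.1. Partitioning a Finite Set of Elements

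Let $\mathcal I$ be an interpretation and $X\subseteq\Delta^{\mathcal I}$ a finite set. *Granulation* starts with the single block $X$, characterized by $\top$. A *selector* is a concept of $\mathcal L^\dagger$ that either has no proper subconcept or has one of the forms
$$\exists R.C_i,\qquad \forall R.C_i,\qquad \ge l\,R.C_i,\qquad \le l\,R.C_i,$$
where $R\ne U$ and $C_i$ characterizes a block created so far. (The list in [19] omits some selectors that are constant or redundant.)

At each step we choose a selector $D$ of least rank that divides some current block. If $C_i$ characterizes that block, its two parts are characterized by $C_i\sqcap D$ and $C_i\sqcap\neg D$. Ties are broken arbitrarily. The concepts of the current blocks partition the domain of every interpretation.

Two elements are *$d$-equivalent* if they agree on all concepts of $\mathcal L^\dagger$ of rank at most $d$. The next lemma adapts the bounded bisimulation argument of [7].

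**Lemma 3.1.** Suppose every element of $\Delta^{\mathcal I}$ is $d$-equivalent to an element of $X$. If no selector of rank at most $d$ divides a current block, then elements of the same block are $d$-equivalent.

**Proof:**
For $j\le d$, let *moment $j$* be the first moment when no selector of rank at most $j$ divides a block. These moments occur in order, and the block concepts at moment $j$ have rank at most $j$. We show by induction on $j$ that elements $x,y\in\Delta^{\mathcal I}$ satisfying the same block concept at moment $j$ are $j$-equivalent.

After replacing them with $d$-equivalent elements, we may assume $x,y\in X$. They then agree on all selectors of rank at most $j$. Concepts $\exists U.D$ and $\forall U.D$ are constant on $\mathcal I$. It remains to consider a restriction of rank at most $j$ with role $R\ne U$ and argument $D$.

By induction, $D^{\mathcal I}$ and its complement are disjoint unions of sets $C_i^{\mathcal I}$ for blocks of moment $j-1$. Hence $\exists R.D$ and $\forall R.D$ are determined by the selectors $\exists R.C_i$. Likewise, $\ge l\,R.D$ is determined by the selectors $\ge l'\,R.C_i$ with $l'\le l$, and $\le l\,R.D$ by the selectors $\le l'\,R.C_i$ with $l'\le l$. All of these have rank at most $j$. □

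### 3.2. The BBCL2-MiR Method

In condensed form, BBCL2-MiMoD [19] works as follows, with rank equal to modal depth.

1. Set $\mathbb C:=\emptyset$ and $E_0^-:=\emptyset$.
2. Choose a finite interpretation $\mathcal I$. The first choice is the *skeleton* of $\mathcal A$, given by its positive atomic assertions, if that is a model of $KB$. Otherwise take a finite model of $KB$, or truncate an infinite one to an induced subinterpretation containing all named elements.
3. Granulate $X=\Delta^{\mathcal I}$ until no block contains both a positive and a negative example, or no block can be divided.
4. Consider each block with a negative example and no positive one, and let $C_i$ be its concept. If $KB\models\neg C_i(a)$ for all $a\in E^+$ and $KB\not\models\bigsqcap\mathbb C\sqsubseteq\neg C_i$, add $\neg C_i$ to $\mathbb C$ and the negative examples of the block to $E_0^-$.
5. While $E_0^-\neq E^-$, try further interpretations, then disjunctions of rejected concepts $\neg C_i$ (validated by instance checks), and finally give up.
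6. Go through $\mathbb C$, deleting $D$ if $KB\not\models(\bigsqcap(\mathbb C\setminus\{D\}))(b)$ for all $b\in E^-$. Return $\bigsqcap\mathbb C$, normalized.

Truncation can change the truth values of concepts. Our variant *BBCL2-MiR* ("minimizing rank") avoids it. When the skeleton is not used, $\mathcal I$ is any model of $KB$, possibly infinite. The set $X$ consists of the elements denoted by the examples, and selectors are evaluated in the whole of $\mathcal I$. On the training sets constructed in [19], the two methods coincide.

The model need not be built. To evaluate $D$ at an example $c$, add $D(c)$ to a working copy of $KB$ if this preserves satisfiability, and add $\neg D(c)$ otherwise. Every finite part of a run is then a run on an actual model. Selectors are inspected in order of rank. With infinitely many parameters this search may diverge on some inputs, but it terminates on the training sets of Theorem 4.1.

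**Proposition 3.1.** Every concept returned by BBCL2-MiR is a solution.

**Proof:**
Each member of $\mathbb C$ is entailed for all positive examples. A negative example enters $E_0^-$ only when a model of $KB$, or an instance check, shows that $\bigsqcap\mathbb C$ is not entailed for it. Enlarging $\mathbb C$ preserves this, and so does Step 6. □

### 3.3. An Illustrative Example

**Example 3.1.** Let $\mathcal O$ consist of $A\sqsubseteq\neg\exists r^-.\top$ and $\top\sqsubseteq\exists r.\top\sqcap(\le 1\,r^-)$. Let $\Sigma^\dagger=\{A,r\}$ and $\Phi^\dagger=\{I\}$. The target $C=\exists r^-.A$ is satisfiable, but empty in every finite model. We assert the four $1$-types:
$$A(a_1),\quad(\exists r^-.A)(a_2),\quad(\exists r^-.\neg A)(a_3),\quad(\neg A\sqcap\neg\exists r^-.\top)(a_4).$$
Only $a_2$ is positive. One run separates $a_1$ by $A$, then $a_4$ by $\exists r^-.\top$, and then $a_3$ by $\exists r^-.\neg A$. Its result is equivalent to $\neg A\sqcap\exists r^-.\top\sqcap\forall r^-.A$, and hence to $C$ w.r.t. $\mathcal O$. □

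## 4. On C-Learnability of BBCL2

A method *uniformly C-learns* $\mathcal L^\dagger$ under $\mathcal O$ if, for every $d$, there are a satisfiable $KB=\langle\mathcal O,\mathcal A_d\rangle$ and a finite set $E_d$ of individuals with the following property. For every $C$ of rank at most $d$, every run on the examples
$$E_C^+=\{c\in E_d\mid KB\models C(c)\},\qquad E_C^-=E_d\setminus E_C^+$$
returns a concept $C'\equiv_{\mathcal O}C$. Thus only the labels depend on $C$.

We say that $\mathcal L^\dagger$ has *joint satisfiability* under $\mathcal O$ if any finitely many of its concepts that are satisfiable w.r.t. $\mathcal O$ are non-empty in a common model of $\mathcal O$.

**Theorem 4.1.** Let $\mathcal O$ be an ontology in a decidable $\mathcal L_{\Sigma,\Phi}$ logic, with arbitrary $\Phi$, that admits all concepts of $\mathcal L^\dagger$ in assertions. The following are equivalent:

1. $\mathcal L^\dagger$ has joint satisfiability under $\mathcal O$;
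2. BBCL2-MiR uniformly C-learns $\mathcal L^\dagger$ under $\mathcal O$;
3. some method uniformly C-learns $\mathcal L^\dagger$ under $\mathcal O$.

In that case BBCL2-MiR needs one example per $d$-type, and no method can learn uniformly from fewer. The conditions hold whenever $\mathcal O$ and $\mathcal L^\dagger$ use neither nominals nor the universal role.

**Theorem 4.2.** Let $\Phi\subseteq\{I,F,N_k,Q_k,\mathsf{Self}\}$, with only Boolean attributes and no data roles. Suppose the RBox has no transitivity assertions and no chains of length above one. Then BBCL2-MiMoD uniformly C-learns $\mathcal L^\dagger$ under $\mathcal O$, provided that assertions $(\le l\,R)(c)$ are allowed for all $l$. Apart from these, the ABoxes contain only atomic assertions, their negations and inequalities.

Both proofs use the following lemma.

**Lemma 4.1.** Let $KB$ be satisfiable, and let $E_d$ consist of one individual $a_\tau$ with $KB\models\tau(a_\tau)$ for each $d$-type $\tau$. Suppose that the first $\mathcal I$ and $X$ of a run satisfy the hypothesis of Lemma 3.1, and that for all $D$ of rank at most $d$,
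$$a_\tau^{\mathcal I}\in D^{\mathcal I}\iff\tau\sqsubseteq_{\mathcal O}D.\tag{1}$$
If the labels come from a concept $C$ of rank at most $d$, the run returns a concept $C'\equiv_{\mathcal O}C$.

**Proof:**
By (1), positive and negative examples disagree on $C$ in $\mathcal I$. As long as a block contains both, Lemma 3.1 provides a dividing selector of rank at most $d$. So Step 3 separates them, and all block concepts have rank at most $d$.

Call a block negative if it contains a negative example. By (1), a $d$-type is subsumed by the concept of some negative block iff it is subsumed by $\neg C$. Hence the disjunction of these concepts is equivalent to $\neg C$ w.r.t. $\mathcal O$.

Let $C_i$ characterize a negative block containing the example $b$. Then $KB\models\neg C_i(a)$ for every positive $a$. Moreover, $KB\models C_i(b)$, and so $KB\models\neg C_{i'}(b)$ for every other current block. Therefore Step 4 adds $\neg C_i$, Step 5 is skipped, and Step 6 does not delete $\neg C_i$. □

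**Proof of Theorem 4.1.** Assume condition 1, and let $\mathcal A_d$ consist of the assertions $\tau(a_\tau)$, with a fresh individual for each $d$-type. By joint satisfiability, $KB$ has a model. Every model satisfies (1), and each of its elements is $d$-equivalent to some $a_\tau$. Lemma 4.1 gives condition 2, which trivially implies condition 3.

Assume condition 3. A $d$-type $\tau$ is not equivalent to $\bot$, so the two concepts must induce different labels. Hence $KB\models\tau(c)$ for some $c\in E_d$. Distinct types need distinct individuals, which gives the lower bound. Every model of $KB$ realizes all $d$-types, which gives condition 1.

Finally, without nominals and the universal role, disjoint unions preserve models and the truth of concepts. This yields condition 1. □

For Theorem 4.2 and Section 5 we need explicit models of a regular ontology $\mathcal O$. We combine type elimination [18] with the propagation of automaton states along roles [13].

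Let $S$ range over simple roles and $P$ over non-simple roles, including inverses. Rewrite concepts using only $\top$, concept names, $\exists S.\mathsf{Self}$, $\neg$, $\sqcap$, $\ge l\,S.D$ with $l\geq1$, and $\forall P.D$. Write the TBox as $\top\sqsubseteq C_{\mathcal T}$. For a concept $G$, let $\Gamma_G$ consist of the subconcepts of $G$ and $C_{\mathcal T}$, together with $\top$, all concept names and all $\exists S.\mathsf{Self}$.

Put $\partial_uK=\{u'\mid uu'\in K\}$, and let $\mathcal K$ be the finite set of all languages $\partial_u\mathsf L(P)$. By the definition of $\mathsf L(P)$,
$$\partial_PK\subseteq\partial_{R_1\dots R_j}K\quad\text{for all }K\in\mathcal K\text{ and all inclusions }R_1\circ\dots\circ R_j\sqsubseteq P.\tag{2}$$
A *box* is an expression $[K]D$ with $K\in\mathcal K$ and $D\in\Gamma_G$. It holds at $x$ if every path from $x$ that spells a word of $K$ ends in $D$. For sets $t,t'$ of concepts and boxes, write $t\to_Rt'$ if, for all boxes,
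$$[K]D\in t\Rightarrow[\partial_RK]D\in t'\qquad\text{and}\qquad[K]D\in t'\Rightarrow[\partial_{R^-}K]D\in t.$$

A *label* is a set $e$ of simple roles, closed under the inclusions between simple roles, such that neither $e$ nor $e^-=\{S^-\mid S\in e\}$ contains both roles of a $\mathtt{Dis}$ assertion. A *profile* is a set $t$ of boxes and members of $\Gamma_G$ such that:

- $t$ contains $\top$ and $C_{\mathcal T}$, and respects $\neg$ and $\sqcap$ within $\Gamma_G$;
- a concept $\forall P.D\in\Gamma_G$ is in $t$ iff $[\mathsf L(P)]D\in t$;
- if $[K]D\in t$, then $[K']D\in t$ for all $K'\subseteq K$ in $\mathcal K$, and $D\in t$ when $\varepsilon\in K$;
- $\mathrm{loop}(t)=\{S\mid\exists S.\mathsf{Self}\in t\}$ is a label closed under inverses, containing each simple $r$ with $\mathtt{Ref}(r)$ and no $r$ with $\mathtt{Irr}(r)$;
- $t\to_Rt$ whenever $R\in\mathrm{loop}(t)$ or $\mathtt{Ref}(R)$ is asserted.

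Let $m$ be one plus the sum of the numbers $l$ over all concepts $\ge l\,S.D$ in $\Gamma_G$. A *star* consists of a profile $t$, its *centre*, and a list of at most $m$ *rays* $(e_i,t_i)$, each a label paired with a profile. We require that $t\to_St_i$ for $S\in e_i$, and that a concept $\ge l\,S.D$ of $\Gamma_G$ is in $t$ iff
$$\#\{i\mid S\in e_i,\ D\in t_i\}+\delta\ \ge\ l.$$
Here $\delta=1$ if $S\in\mathrm{loop}(t)$ and $D\in t$, and $\delta=0$ otherwise.

A set of stars is *closed* if, for each of its stars, with centre $t$:

- for each ray $(e,t')$, it contains a star with centre $t'$ and first ray $(e^-,t)$;
- for each $\forall P.D\in\Gamma_G\setminus t$, it contains a star with a centre $t'$ such that $t\to_Pt'$ and $D\notin t'$.

Stars have descriptions of polynomial size. So the largest closed set $\mathcal S_G$ can be computed in exponential time by repeatedly deleting stars that violate these conditions.

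We build a forest whose nodes $x$ carry stars with centres $t_x$. Each star of $\mathcal S_G$ is carried by countably infinitely many roots. A node has one *neighbour* per ray. The first ray of a non-root leads to its parent, and all other rays lead to children. The child of $x$ on a ray $(e,t')$ carries the lexicographically least star of $\mathcal S_G$ with centre $t'$ and first ray $(e^-,t_x)$. Define $\mathcal M_G$ on the nodes as follows:

- $A$ holds at $x$ iff $A\in t_x$;
- $S$ links $x$ to its neighbours on rays whose labels contain $S$, and to itself iff $S\in\mathrm{loop}(t_x)$;
- $P$ links $x$ to *every* node $y$ with $t_x\to_Pt_y$.

These clauses are compatible with taking inverses.

**Lemma 4.2.** If $G$ is satisfiable w.r.t. $\mathcal O$, then $\mathcal M_G$ is a model of $\mathcal O$ in which $G$ holds at some root.

**Proof:**
Take a model of $\mathcal O$ realizing $G$. The boxes and members of $\Gamma_G$ true at an element form a profile, and every $R$-edge respects $\to_R$. An element $x$ yields a star as follows. List distinct elements other than $x$ that supply enough witnesses for its true number restrictions, and record their profiles and the simple roles leading to them. The list may start with any prescribed element other than $x$. The stars so obtained form a closed set, so $G$ lies in the centre of a star of $\mathcal S_G$.

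In $\mathcal M_G$, every $R$-edge $(x,y)$ satisfies $t_x\to_Rt_y$. Consider an inclusion $R_1\circ\dots\circ R_j\sqsubseteq P$ and a matching path from $x$ to $y$. If $[K]D\in t_x$, then $[\partial_{R_1\dots R_j}K]D\in t_y$, and so $[\partial_PK]D\in t_y$ by (2). The inverse inclusion gives the other half of $t_x\to_Pt_y$. The remaining role axioms hold by the definitions of labels and profiles.

By induction, $D\in\Gamma_G$ holds at $x$ iff $D\in t_x$. For number restrictions, this is the condition on stars. If $\forall P.D\in t_x$ and $t_x\to_Pt_y$, then $D\in t_y$ because $\varepsilon\in\partial_P\mathsf L(P)$. If $\forall P.D\notin t_x$, closedness provides a root that is a $P$-successor of $x$ and violates $D$. The other cases are immediate. Thus $C_{\mathcal T}$ holds everywhere, and $G$ holds at a root. □

**Proof of Theorem 4.2.** Declare all roles simple. Then $\mathcal O$ is regular. For each $d$-type $\tau$, choose a root $x_\tau$ of $\mathcal M_\tau$ satisfying $\tau$. Give a fresh individual $c_x$ to each of the finitely many nodes $x$ of depth at most $d$ in its tree.

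Assert all atomic assertions, negated atomic assertions and inequalities that hold among these nodes. For each such $x$ of depth below $d$ and each role $R$ of $\mathcal L^\dagger$, also assert $(\le l\,R)(c_x)$, where $l$ is the number of $R$-successors of $x$. The disjoint union of the $\mathcal M_\tau$ is a model of the resulting $KB$.

Let $\mathcal I$ be a model of $KB$, or an induced subinterpretation of one containing all named elements. If $x$ has depth below $d$, the $R$-successors of $c_x$ in $\mathcal I$ are exactly the asserted ones. By induction on $j$, if $x$ has depth at most $d-j$, then $c_x$ in $\mathcal I$ and $x$ in $\mathcal M_\tau$ agree on concepts of $\mathcal L^\dagger$ of modal depth at most $j$. For $a_\tau=c_{x_\tau}$, this gives both $KB\models\tau(a_\tau)$ and (1). Since $X=\Delta^{\mathcal I}$, Lemma 4.1 applies. □

Even training sets tailored to the target cannot make these two methods efficient.

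**Proposition 4.1.** Let $\mathcal O$ be empty, $\Sigma^\dagger=\{A_1,B_1,\dots,A_h,B_h\}$ and $C=\bigsqcup_i(A_i\sqcap B_i)$. If BBCL2-MiMoD or BBCL2-MiR returns a solution equivalent to $C$, then $|E^-|\ge2^h$.

**Proof:**
Each member of the final $\mathbb C$ is equivalent to a clause implied by $C$. Unless it is a tautology, that clause contains $A_i$ or $B_i$ positively for every $i$. It therefore excludes at most one of the $2^h$ valuations making exactly one name of each pair true. All these valuations falsify $C$, so $|\mathbb C|\ge2^h$.

After Step 6, each $D\in\mathbb C$ has an example $b_D\in E^-$ for which all other members of $\mathbb C$ are entailed. If $b_D=b_{D'}$ with $D\neq D'$, then $KB\models C(b_D)$, a contradiction. □

## 5. On C-Learnability in Polynomial Time

Throughout this section $\mathcal O$ is regular. Call a negative example $b$ *strong* for $C$ if $KB\models\neg C(b)$.

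**Definition 5.1. (Exhaustive Training Set)**
A training set is *exhaustive* for $C$ if $C$ is a solution and the following holds. For every countable model $\mathcal I$ of $\mathcal O$ and every $x\in\Delta^{\mathcal I}$, some disjoint union of $\mathcal I$ with another interpretation is a model of $KB$ in which a positive or strong negative example denotes $x$. Individuals may be interpreted anywhere in the union. □

The type ABox used for Theorem 4.1 is exhaustive for every target of rank at most $d$. The ABox $\{C(a),\neg C(b)\}$, with $a$ positive and $b$ negative, is exhaustive for $C$; an example is omitted if its assertion is unsatisfiable. Exhaustiveness survives the addition of consistent data about other individuals and of correctly labelled examples, strong or not.

Our method accesses $\mathcal A$ only through *instance checks* $\langle\mathcal O\cup\mathcal H,\mathcal A\rangle\models D(c)$, much as in import-by-query [6]. Here $\mathcal H$ is a set of *auxiliary axioms*, which hold trivially when their fresh symbols are empty. They may use inverse roles, number restrictions, $\mathsf{Self}$ and role inclusions. The ontology $\mathcal O\cup\mathcal H$ will again be regular, and in $\mathcal{SRIQ}$ if $\mathcal O$ is.

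**Theorem 5.1.** There is a deterministic method that, given a regular ontology $\mathcal O$, the language $\mathcal L^\dagger$, examples $E$ and a number $n\ge1$, has the following properties.

1. It runs in time polynomial in $n$, $|E|$ and the size of $\mathcal O$. Writing an instance check is charged in full, and obtaining its answer costs one step.
2. It returns a solution or reports failure.
3. If the training set is exhaustive for a concept $C$ of $\mathcal L^\dagger$ of length at most $n$, it returns a shortest concept of $\mathcal L^\dagger$ equivalent to $C$ w.r.t. $\mathcal O$.

**Corollary 5.1.** Let $\mathcal O$ be regular, and run the method with $n$ equal to the size of the ABox. Every concept $C$ of $\mathcal L^\dagger$ is then learned from at most two examples and an ABox of size $O(|C|)$, in polynomial time in the above sense.

We use the halving strategy [1, 16] and, as in [2], let the oracle perform the expensive computations. The difficulty specific to DLs is that a counterexample is a possibly infinite model, which instance checks do not display. We therefore give short codes to the elements of one suitable model. Small sets of axioms will force any element carrying a code to behave like the original.

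### 5.1. Codes

Let $\mathcal D$ be the set of concepts of $\mathcal L^\dagger$ of length at most $n$. Encode them by bit strings of a common polynomial length $p$. Let $\mathcal M$ be the disjoint union of the $\mathcal M_G$ over all satisfiable $G=D\sqcap\neg D'$ with $D,D'\in\mathcal D$. As $\top,\bot\in\mathcal D$, this is a countably infinite model of $\mathcal O$.

The *step* of a node consists of its star, the index of the parent's ray leading to it ($0$ for a root), and its depth modulo $3$. The *code* of a node $x$ of $\mathcal M_G$ is $(G,s_0,\dots,s_n)$. Here $s_0$ is the step of $x$, and $s_i$ is the step of its $i$-th ancestor, or blank if there is none. The *$j$-prefix* of the code is $(G,s_0,\dots,s_j)$, and the *short code* is the $(n-1)$-prefix.

Let $V$ be the set of codes, written with fixed-width fields as bit strings of polynomial length $q$. The construction of the forest gives three facts.

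- **(F1)** A code determines the codes of the children. Hence $V$ can be computed from the codes of the roots in exponential time.
- **(F2)** For $1\le j\le n$, the $j$-prefix of a code $v$ determines the $(j-1)$-prefix of the neighbour on each ray. We write $v[i]$ for the short code of the $i$-th neighbour.
- **(F3)** A node and its neighbours have pairwise different steps, and hence different short codes.

Let $t_v$ be the centre of the star in the step $s_0$ of $v$, and let $e_1,e_2,\dots$ be the labels of its rays. Let $\mathrm{Succ}_P(v)$ be the set of codes $v'$ with the same $G$ as $v$ and with $t_v\to_Pt_{v'}$.

**Definition 5.2. (Coded Interpretation)**
A *coded interpretation* is an interpretation in which some elements carry codes from $V$, such that each element $x$ with code $v$ satisfies the following.

- **(C1)** A concept name $A$ of $\Sigma$ holds at $x$ iff $A\in t_v$.
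- **(C2)** $x$ is its own $S$-successor iff $S\in\mathrm{loop}(t_v)$. Its other $S$-successors carry codes, and their short codes are the $v[i]$ with $S\in e_i$, each occurring once.
- **(C3)** All $P$-successors of $x$ carry codes, and these codes form exactly the set $\mathrm{Succ}_P(v)$. □

By construction, $\mathcal M$ is a coded interpretation.

**Lemma 5.1.** For each $D\in\mathcal D$ one can compute in exponential time a set $V_D\subseteq V$ such that, in every coded interpretation, an element with code $v$ satisfies $D$ iff $v\in V_D$. Moreover, $V_D=V_{D'}$ iff $D\equiv_{\mathcal O}D'$.

**Proof:**
We show by induction that the truth of a concept of modal depth at most $j\le n$ is a function of the $j$-prefix, independent of the interpretation. Concept names and $\mathsf{Self}$ are settled by (C1) and (C2), and Boolean connectives are immediate.

For $\ge l\,S.D$, by (C2) and (F2) the $j$-prefix determines the $(j-1)$-prefixes of all $S$-successors, with multiplicities. For $\forall P.D$, by (C3) the $0$-prefix determines the set of codes of the $P$-successors. This recursion computes $V_D$ in exponential time.

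If $D\equiv_{\mathcal O}D'$, the two concepts agree on $\mathcal M$, so $V_D=V_{D'}$. Otherwise $D\sqcap\neg D'$ or $D'\sqcap\neg D$ is satisfiable, and Lemma 4.2 realizes it in $\mathcal M$. □

### 5.2. Auxiliary Axioms

The next lemma is the usual simulation of alternating machines, in the style of [8].

**Lemma 5.2.** Fix a language $\Lambda\in\mathrm{ExpTime}$. Given a string $z$ and concept names $Z,B_1,\dots,B_h$, one can compute in polynomial time an $\mathcal{ALC}$ TBox, all of whose other symbols are fresh, such that:

- (a) in every model, the string $u$ spelled by $B_1,\dots,B_h$ at any element of $Z$ satisfies $(z,u)\in\Lambda$;
- (b) every infinite interpretation with that property becomes a model once the fresh symbols are suitably interpreted.

Each axiom has $Z$ or a fresh concept name as a conjunct of its left-hand side.

**Proof:**
Exponential time equals alternating polynomial space [4]. Take such a machine for $\Lambda$ that always halts and has two moves in each non-halting configuration. Use concept names $T_{i,\gamma}$ (cell $i$ holds $\gamma$) and $H_{i,s}$ (the head is at $i$ in state $s$), and roles $f_0,f_1,f_2$.

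Require each element of $Z$ to have an $f_0$-successor describing the initial configuration. The bits of $u$ are transferred by axioms $Z\sqcap B_j\sqsubseteq\forall f_0.T_{i,1}$ and $Z\sqcap\neg B_j\sqsubseteq\forall f_0.T_{i,0}$, for the appropriate cell $i$. For a universal state $s$, add
$$H_{i,s}\sqcap T_{i,\gamma}\sqsubseteq\exists f_1.D_1\sqcap\exists f_2.D_2,$$
where $D_k$ gives the state, head position and content of cell $i$ after move $k$. For an existential state, use $\sqcup$ on the right. Add $H_{i,s}\sqcap T_{j,\gamma}\sqsubseteq\forall f_k.T_{j,\gamma}$ for $j\ne i$ and $k=1,2$, and $H_{i,s}\sqsubseteq\bot$ for rejecting $s$.

By induction on the remaining running time, every reachable configuration described at an element is accepting. This gives (a). For (b), represent the finitely many reachable accepting configurations by distinct elements, and interpret the roles by initialization and by the moves between these configurations. □

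Call a property *feasible* if a fixed machine decides it in exponential time from $\mathcal O$, $\mathcal L^\dagger$, $n$ in unary, and polynomially many further bits known to the learner.

**Lemma 5.3.** For a feasible set $W\subseteq V$, one can compute in polynomial time auxiliary axioms $\mathcal H_W$, with concept names $\mathit{Act},\mathit{Bit}_1,\dots,\mathit{Bit}_q$ and a concept $\langle v\in W\rangle$, such that:

- (a) in every model of $\mathcal H_W$, reading the bits at the elements of $\mathit{Act}$ gives a coded interpretation, in which $\langle v\in W\rangle$ denotes the elements with code in $W$;
- (b) every disjoint union of $\mathcal M$ with another interpretation becomes a model of $\mathcal H_W$, with each node of $\mathcal M$ carrying its own code, once the fresh symbols are suitably interpreted.

**Proof:**
We use polynomially many feasible properties $\varphi$ of codes, including $v\in W$ and the bits of each $v[i]$. Each has a fresh concept name $F_\varphi$. By Lemma 5.2, require that the bits at an element of $\mathit{Act}$ form some $v\in V$ and that each $F_\varphi$ has the value $\varphi(v)$. Write $\langle\varphi\rangle$ for $\mathit{Act}\sqcap F_\varphi$.

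To *copy* a string along $R$ from a concept $Z$ means to add $Z\sqcap B\sqsubseteq\forall R.B'$ and $Z\sqcap\neg B\sqsubseteq\forall R.\neg B'$ for each source bit $B$ and its destination $B'$. There are four further groups of axioms.

**(H1)** For each concept name $A$ of $\Sigma$, add $\langle A\in t_v\rangle\sqsubseteq A$ and $\langle A\notin t_v\rangle\sqsubseteq\neg A$.

**(H2)** For each $S$ and each ray index $i$, take a fresh simple role $u_{i,S}$. Add $u_{i,S}\sqsubseteq S$ and $\langle S\in e_i\rangle\sqsubseteq\exists u_{i,S}.\mathit{Act}$. From $\langle S\in e_i\rangle$, copy $v[i]$ along $u_{i,S}$ into the short code. Add also
$$\langle S\in\mathrm{loop}(t_v)\rangle\sqsubseteq\exists S.\mathsf{Self},\qquad\langle\deg_S(v)=l\rangle\sqsubseteq(\le l\,S).$$
Here $\deg_S(v)$ is the number of rays whose labels contain $S$, plus one if $S\in\mathrm{loop}(t_v)$, and $l$ ranges up to a polynomial bound on this number.

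**(H3)** For each $P$, add $\mathit{Act}\sqsubseteq\forall P.\mathit{Act}$ and copy the field $G$ along $P$ from $\mathit{Act}$. For each $K\in\mathcal K$ and each index $j$, add
$$\langle[K]D_j\in t_v\rangle\sqsubseteq\forall P.\langle[\partial_PK]D_j\in t_v\rangle,$$
where $D_j$ means the $j$-th member of $\Gamma_G$ for the $G$ in the code. A property referring to a missing member or ray is false.

**(H4)** For each $P$, take fresh roles $g_0,g_1,g_2$, fresh concept names $L_0,\dots,L_q,\mathit{Ok}$, and two fresh strings $\mathit{Src},\mathit{Dst}$ of $q$ concept names each.

- Add $\mathit{Act}\sqsubseteq\exists g_0.L_0$, and from $\mathit{Act}$ copy the code along $g_0$ into $\mathit{Src}$.
- For $1\le j\le q$, add $L_{j-1}\sqsubseteq\exists g_1.(L_j\sqcap\mathit{Dst}_j)\sqcap\exists g_1.(L_j\sqcap\neg\mathit{Dst}_j)$. From $L_{j-1}$, copy $\mathit{Src}$ and $\mathit{Dst}_1,\dots,\mathit{Dst}_{j-1}$ along $g_1$.
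- By Lemma 5.2, require that $\mathit{Ok}$ holds at an element of $L_q$ iff $\mathit{Src}\in V$ and $\mathit{Dst}\in\mathrm{Succ}_P(\mathit{Src})$.
- Add $L_q\sqcap\mathit{Ok}\sqsubseteq\exists g_2.\mathit{Act}$, and from $L_q\sqcap\mathit{Ok}$ copy $\mathit{Dst}$ along $g_2$ into the code.
- Add $g_0\circ g_1\circ\dots\circ g_1\circ g_2\sqsubseteq P$, with $q$ occurrences of $g_1$.

We verify (a). Group (H1) gives (C1). By (F3), the witnesses required by (H2) differ from each other and from the element itself. Together with the required loop, if any, they exhaust the bound $\deg_S(v)$. This gives (C2).

Group (H3), applied to both $P$ and $P^-$, shows that each $P$-successor has a code in $\mathrm{Succ}_P(v)$. Conversely, let $v'\in\mathrm{Succ}_P(v)$. Following the bits of $v'$ through (H4) leads to an element with code $v'$, and the role chain makes it a $P$-successor. This gives (C3).

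For (b), let $\mathit{Act}$ be the set of nodes of $\mathcal M$, with their true codes and properties. Let $u_{i,S}$ lead to the $i$-th neighbour when $S\in e_i$. Then (H1)–(H3) hold.

For each $P$ and each $v\in V$, place the binary tree described in (H4) on nodes of $\mathcal M$, using disjoint sets of nodes for different trees. Link every node with code $v$ by $g_0$ to the root of its tree. Link the leaf for each $v'\in\mathrm{Succ}_P(v)$ by $g_2$ to a node with code $v'$. The chain then connects only pairs that are already $P$-edges of $\mathcal M$.

Apply Lemma 5.2(b) inside $\mathcal M$, and leave all fresh symbols empty outside $\mathcal M$. The axioms hold there trivially. □

The new role inclusions only substitute finite languages for letters in the languages $\mathsf L(R)$, and have only fresh simple roles on the left. So $\mathcal O\cup\mathcal H_W$ is regular, and is in $\mathcal{SRIQ}$ if $\mathcal O$ is.

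### 5.3. The Learning Method

The procedure $\mathrm{Probe}(c,W)$ uses one instance check to test whether $\langle v\in W\rangle(c)$ is consistent with $\langle\mathcal O\cup\mathcal H_W,\mathcal A\rangle$. If not, it fails. Otherwise it conjoins $\mathit{Bit}_j$ or $\neg\mathit{Bit}_j$ for $j=1,\dots,q$, preserving consistency, and returns the resulting code, which lies in $W$. This takes at most $q+1$ instance checks.

The method maintains explicit sets $V^+,V^-$ of codes and a set $B$ of negative examples.

1. Set $V^+:=\emptyset$, $V^-:=\emptyset$ and $B:=E^-$.
2. If this step has already been executed $p+|E^-|+1$ times, fail. Otherwise let
$$\mathcal D'=\{D\in\mathcal D\mid V^+\subseteq V_D,\ V^-\cap V_D=\emptyset\},$$
and let $W$ be the set of codes that lie in $V_D$ for more than half of the $D\in\mathcal D'$.
3. If $\mathrm{Probe}(a,V\setminus W)$ returns $v$ for some $a\in E^+$, add $v$ to $V^+$ and go to Step 2.
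4. If $\mathrm{Probe}(b,W)$ returns $v$ for some $b\in B$, run $\mathrm{Probe}(a,\{v\})$ for all $a\in E^+$. If one of these succeeds, remove $b$ from $B$; otherwise add $v$ to $V^-$. In either case go to Step 2.
5. Let $D^*$ be the lexicographically first among the shortest $D\in\mathcal D$ with $V_D=W$. For $1\le j\le p$, let $W_j=V$ if $D^*$ exists and its $j$-th bit is $1$, and let $W_j=\emptyset$ otherwise. Record bit $1$ iff $\mathrm{Probe}(c,W_j)$ succeeds for some example $c$.
6. If the recorded bits encode a solution, return it. Otherwise fail.

The learner never lists $\mathcal D'$, $W$ or $W_j$. It only passes $V^+$, $V^-$ and $j$ to the construction of Lemma 5.3.

**Proof of Theorem 5.1.** The sets $V^+$ and $V^-$ have polynomial size. By (F1) and Lemma 5.1, every probed set is therefore feasible. There are polynomially many probes, so Lemma 5.3 gives the time bound. Step 6 takes $|E|$ instance checks and ensures that only solutions are returned.

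Suppose the training set is exhaustive for $C\in\mathcal D$. By Lemmas 5.3(a) and 5.1, a positive example returns only codes in $V_C$, and a strong negative example returns only codes outside $V_C$.

Conversely, let $v$ belong to a probed set $W'$, and let $x$ be a node of $\mathcal M$ with code $v$. By exhaustiveness and Lemma 5.3(b), some example $c$ denotes $x$ in a model of $\langle\mathcal O\cup\mathcal H_{W'},\mathcal A\rangle$ in which $x$ carries $v$. This example is positive if $v\in V_C$ and strong negative otherwise. Consequently:

- a probe on $W'$ succeeds for some positive example iff $W'\cap V_C\ne\emptyset$;
- it succeeds for some strong negative example iff $W'\not\subseteq V_C$.

It follows that $V^+\subseteq V_C$ and $V^-\cap V_C=\emptyset$ throughout, so $C\in\mathcal D'$. An example leaves $B$ only after returning a code in $V_C$, so $B$ retains all strong negative examples.

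A code added to $V^+$ lies outside $W$, and a code added to $V^-$ lies in $W$. Either addition at least halves $\mathcal D'$, so there are at most $p$ additions. There are at most $|E^-|$ removals from $B$. Hence Step 5 is reached.

At that point the failure of all probes in Step 3 gives $V_C\subseteq W$, and the failure of all probes in Step 4 gives $W\subseteq V_C$. By Lemma 5.1, $D^*$ exists and is a shortest concept equivalent to $C$ w.r.t. $\mathcal O$. Since $V\ne\emptyset$, a probe on $V$ succeeds for some example, so Step 5 records the bits of $D^*$. As $D^*\equiv_{\mathcal O}C$, it is a solution and is returned. □

**Remark 5.1. (Strong Negative Examples)**
The method needs strong negative examples, and so does any deterministic polynomial method with the same access to $\mathcal A$. Let $\mathcal O$ be empty, and let $\mu$ range over the $2^h$ complete conjunctions of literals over $h$ concept names. Take the target $\neg\mu$, the ABox $\{\neg\mu(a)\}$, the positive example $a$ and an unconstrained negative example.

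For a check of $D(c)$ with axioms $\mathcal H$, let $Y$ be the set of valuations of $a$ in the models of $\langle\mathcal H,\{\neg D(c)\}\rangle$. The answer is positive iff $Y\subseteq\{\mu\}$. It is thus the same for all but at most one $\mu$, so $2^h-1$ checks are needed in the worst case. □

## 6. Discussion and Conclusion

Theorem 4.1 shows that uniform C-learnability depends on joint satisfiability, and that finite models are unnecessary. Compared with [19], it covers inverse roles together with unbounded number restrictions, attributes and data roles. It also holds for every way of breaking ties and for a target-independent ABox. Nominals can destroy joint satisfiability, as $\exists r.(\{o\}\sqcap A)$ and $\exists r.(\{o\}\sqcap\neg A)$ show. Uniform C-learning is therefore impossible for $\mathcal{SROIQ}$ as a whole.

For regular ontologies, Theorem 5.1 replaces the non-elementary training sets of [19] with two examples, and yields a shortest definition. By Proposition 4.1, neither BBCL2-MiMoD nor BBCL2-MiR can achieve this. The time bound is relative to a reasoner, and instance checking is already ExpTime-hard for $\mathcal{ALC}$, so we make no claim of practical efficiency.

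We leave open whether Theorem 5.1 holds without auxiliary axioms, and whether it extends to ontologies with nominals under joint satisfiability.
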